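# Optimal Directions and Two Slack Variables for Improving Hit-and-Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Improving Hit-and-Run (IHR) draws each candidate uniformly from a random chord of the feasible region. We ask how far its performance can be improved while this step rule is kept. Consider a spherical quadratic program on an $n$-dimensional ball of radius $q$, with an unknown minimizer near the center. We show that every rule that chooses directions from past acceptances and rejections needs $\Omega(n^{3/2}q/r)$ evaluations to come within a small distance $r$ of the minimizer. In the limit of high dimension and a large ball, the best such rule lowers the asymptotic root mean square error of IHR by a factor between 4.60 and 4.84. However, after two nonnegative slack variables with a quadratic penalty are added to these programs, unmodified IHR needs only $O(n\log(1/r))$ evaluations. This is optimal for methods that receive one bit per evaluation. Given a Lipschitz constant for the gradient, the same device yields an asymptotically linear rate on every $C^2$ program whose global minimizers are interior and nondegenerate.

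**Key words.** Random search, Hit-and-Run, lower bounds, direction choice, global optimization.

## 1. Introduction

Consider the program

$$\min_{x\in S} f(x), \tag{P}$$

where $S\subset\mathbf R^n$ is a convex body, $n\ge2$, and $f$ is continuous with minimum value $y_*$. Improving Hit-and-Run, due to Zabinsky, Smith, McDonald, Romeijn and Kaufman [14], generates a Hit-and-Run candidate [10] and keeps it only if it lowers $f$. Their analysis treats a positive definite quadratic objective, with directions shaped by the Hessian and $S$ equal to a level set of radius $q$. It shows that $O(n^{5/2}(q/r)\log(q/r))$ expected evaluations reach the level set of radius $r$. The method was designed to imitate pure adaptive search [13], which needs only $O(n\log(q/r))$ iterations but is hard to implement.

The only free parameter of IHR is its direction distribution, and [14] proposes adapting it during the run. Direction choice can accelerate Hit-and-Run as a sampler [5], and evolution strategies learn their directions from successful steps [3]. The lower bounds known to us leave much room for such gains. Jägersküpper [4] proved a bound linear in $n$ for uniformly random directions, and counting arguments [12] give $\Omega(n\log(1/r))$ for comparison-based methods.

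Our first result is that, on spherical programs, adapting the directions to acceptances and rejections gains only a constant factor. We determine the asymptotic value of that factor to about five percent. The proof views an iteration as a linear measurement with a uniformly random threshold, which links IHR to estimation under uniform noise. In that subject, Rangan and Goyal [7] proved a mean square error bound $\Omega(N^{-2})$ for $N$ directions fixed in advance. Powell and Whitehouse [6] proved the upper bound $O(n^3/N^2)$ for independent uniform directions. Our lower bounds have this dependence on dimension and allow adaptive directions.

Our second result is an example in which IHR does attain the complexity of pure adaptive search, counted in function evaluations. We add two variables to the program and leave the algorithm alone. The rate $n\log(1/r)$ is known for random search with step size control or line search [8, 1, 11], and carrying a step size inside the search point is the idea behind self-adaptation [2]. What is new here is that a two-dimensional corner of the feasible region provides this control by itself.

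## 2. Direction Rules and Slack Variables

We study the following scheme.

**IHR WITH A DIRECTION RULE**

*Step 0.* Take $X_0\in S$ and put $j=0$.

*Step 1.* Obtain a unit vector $D_j$ from the direction rule.

*Step 2.* Draw $s_j$ uniformly from $\{s: X_j+sD_j\in S\}$.

*Step 3.* If $f(X_j+s_jD_j)<f(X_j)$, accept the candidate as $X_{j+1}$. Otherwise put $X_{j+1}=X_j$. Increase $j$ and go to Step 1.

A *direction rule* is any measurable function of the earlier directions, the earlier candidates, their outcomes (accepted or rejected), and an independent random seed. It may use unlimited memory and computation, but it does not see numerical values of $f$.

The original IHR normalizes independent $N(0,H^{-1})$ vectors. The linear change of variables in [14, Theorem 3.1] reduces this to $H=I$, which is what "IHR" will mean unless we say otherwise. The same change of variables carries our results on spherical programs over to quadratic programs with a known Hessian.

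Suppose that $\nabla f$ is $L$-Lipschitz on $S$, and let $b>0$. The *padded program* is

$$\min\ F(x,w)=f(x)+\lambda\|w\|^2,\qquad (x,w)\in S\times[0,b]^2,\qquad\lambda=nL. \tag{P$^+$}$$

Its minimizers are those of (P), with $w=0$. One evaluation of $F$ costs one evaluation of $f$. *Padded IHR* is ordinary IHR applied to (P$^+$) in $\mathbf R^{n+2}$ from an interior point. Its iterates are denoted $(X_j,W_j)$.

## 3. Limits of Performance

### 3.1. DEFINITIONS AND NOTATION

Fix $0<\rho\le q/8$ and put

$$a=\rho/\sqrt n,\qquad q_0=\sqrt{q^2-4\rho^2}.$$

The *test program* has

$$S=\{x:\|x\|\le q\},\qquad X_0=0,\qquad f(x)=\|x-\theta\|^2,$$

where $\theta$ is uniform on $Q=[-a,a]^n$. The direction rule knows everything except $\theta$. We cannot center $S$ at $\theta$ as in [14], since the feasible region would then reveal the solution. Probabilities for the test program include the choice of $\theta$.

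Let $R_j=\|X_j-\theta\|$, and let $N(r)$ be the first $j$ with $R_j\le r$. The *error constant* of a direction rule is

$$\Lambda=\limsup_{N\to\infty}\frac{N\,(E R_N^2)^{1/2}}{q\,n^{3/2}}.$$

For (P$^+$), let $N^+(\varepsilon)$ be the first $j$ with $F(X_j,W_j)\le y_*+\varepsilon$. We write $\sigma=w_1+w_2$, with value $\sigma_j$ at iteration $j$.

The letters $c,C$ denote positive absolute constants. A term $o(1)$ depends only on $n$ and vanishes as $n\to\infty$.

### 3.2. COMPLEXITY OF DIRECTION RULES

We begin by identifying what one iteration reveals. Let $\ell_j$ be half the length of the $j$th chord, and put $\xi_j=\langle D_j,X_j\rangle+s_j/2$.

**LEMMA 3.1.** *On the test program, outcome $j$ reveals exactly the sign of $\langle D_j,\theta\rangle-\xi_j$, almost surely. Given $\theta$, the past and $D_j$, the threshold $\xi_j$ is uniform on an interval determined by $X_j$ and $D_j$. This interval contains $[-\rho,\rho]$ and has length $\ell_j\in[q_0,q]$.*

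*Proof.* For every $\theta\in\mathbf R^n$,

$$f(X_j+s_jD_j)-f(X_j)=2s_j(\xi_j-\langle D_j,\theta\rangle). \tag{1}$$

For $\theta\in Q$ we have $R_j\le R_0\le\rho$, so $\|X_j\|\le2\rho$. Hence $q_0\le\ell_j\le q$, and the chord extends at least $6\rho$ on each side of $X_j$. ∎

The rule thus controls the normal of a cutting hyperplane but has no control over its position. This forces the following bound.

**THEOREM 3.2.** *There is an absolute constant $c>0$ such that, on the test program, every direction rule satisfies*

$$P\left(N(r)\le c\,n^{3/2}q/r\right)\le2e^{-n}\qquad\text{for }0<r\le c\rho.$$

*In particular, $E N(r)\ge(c/2)\,n^{3/2}q/r$ for these $r$.*

*Proof.* Given in Appendix A.

To find how much adaptation can gain, we compare IHR with the following rule.

**LONGEST EDGE RULE.** Maintain a box containing $\theta$, initially $Q$, and let $m=\lceil n^{1/3}\rceil$.

*Aim.* At every $m$th iteration, choose a line through $X_j$ and the center of the box. Leave the box unchanged.

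*Probe.* At all other iterations, choose the coordinate direction of a longest edge. If $\xi_j$ falls in that edge, then with probability $\ell_j/q$ cut the box at $\xi_j$ and keep the part containing $\theta$.

**THEOREM 3.3.** *On the test program:*

*(a) Every direction rule has*

$$\Lambda\ge\frac{q_0/q}{3\arcsin(2/\sqrt7)}=(0.3889\ldots)\,\frac{q_0}{q}.$$

*(b) The longest edge rule has $\Lambda\le1/\sqrt6+o(1)$, where $1/\sqrt6=0.4082\ldots$.*

*(c) IHR has $(q_0/q)(\Lambda_0-o(1))\le\Lambda\le\Lambda_0+o(1)$, where $\Lambda_0=3\sqrt{\pi/8}=1.8799\ldots$.*

*Proof.* Given in Appendix A.

Part (c) is an elementary calibration for the other two parts. Together they show that, as $n\to\infty$ and $\rho/q\to0$, the best direction rule divides the error constant of IHR by at least 4.60 and at most 4.84.

### 3.3. COMPLEXITY OF PADDED PROGRAMS

The lower bound arises because chords stay long while the improving region shrinks. In (P$^+$), half of all lines meet both sides of the corner $w\ge0$, and their chords scale with $\sigma$. The penalty reduces $\sigma$ when the steps are too long. The next lemma supplies the opposite force when they are too short.

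**LEMMA 3.4.** *Let $w$ lie in the open positive quadrant. Choose a uniformly random line through $w$, conditioned to have negative slope, and let $w^\circ$ be uniform on its intersection with the quadrant. Then $\zeta^\circ=\log(\sigma(w^\circ)/\sigma(w))$ satisfies $E\zeta^\circ\ge\gamma$ and $E(\zeta^\circ)^2\le C$, where $\gamma>0$ is an absolute constant.*

*Proof.* Given in Appendix A.

For $\Delta>0$ put $\delta=\sqrt{\Delta/L}$ and $S_\Delta=\{x\in S:f(x)\le y_*+\Delta\}$. We use two conditions.

**(A)** Every point within distance $\delta$ of $S_\Delta$ lies in $S$, and $b\ge2\delta/\sqrt n$.

**(B)** $\|\nabla f\|^2\ge\mu(f-y_*)$ on $S_\Delta$, where $0<\mu\le L$.

Condition (B) is the Polyak–Łojasiewicz inequality. It does not require convexity.

**LEMMA 3.5.** *There are absolute constants $\eta,c_1\in(0,1)$ with the following properties. Consider one iteration of padded IHR from an interior point $(x,w)$, and put $g=\|\nabla f(x)\|$.*

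*(a) The negative part of the change in $\log\sigma$ has mean at most $1$.*

*If (A) holds and $F(x,w)\le y_*+\Delta$, then also:*

*(b) With probability at least $c_1$, $F$ falls by at least $\sigma(g+\lambda\sigma)/320$.*

*(c) If $\lambda\sigma\le\eta g$, the change in $\log\sigma$ has mean at least $\gamma/8$.*

*Proof.* Given in Appendix A.

**THEOREM 3.6.** *Let $\nabla f$ be $L$-Lipschitz on $S$, let (A) and (B) hold, and let $F(X_0,W_0)\le y_*+\Delta$. Then, for $0<\varepsilon\le\Delta/2$, padded IHR satisfies*

$$E N^+(\varepsilon)\le C\left(n\frac L\mu\log\frac\Delta\varepsilon+\log\frac{2\delta}{\sqrt n\,\sigma_0}\right).$$

*Proof.* Given in Appendix A.

We apply this first to the programs on which all direction rules are slow.

**COROLLARY 3.7.** *Pad the test program with $L=2$, $b=2a$ and $W_0=(a/2,a/2)$. For $0<r\le\rho/10$, padded IHR satisfies*

$$c\,n\log(\rho/r)\le E N(r)\le C\,n\log(\rho/r).$$

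*The lower bound holds for every method that learns about $\theta$ only through one binary outcome per iteration.*

*Proof.* Take $\mu=2$ and $\Delta=2\rho^2$, so that $\delta=\rho$. Condition (A) holds because $(2+\sqrt2)\rho<q$, and (B) holds because $\|\nabla f\|^2=4f$. Theorem 3.6 with $\varepsilon=r^2$ gives the upper bound.

The lower bound is the standard counting argument [12]. Once the method's random numbers are fixed, at most $2^{N+1}$ points can occur among $X_0,\dots,X_N$. A ball of radius $r$ has volume at most $(2\pi e r^2/n)^{n/2}$. Therefore

$$P(N(r)\le N)\le2^{N+1}(2.1\,r/\rho)^n,$$

which is below $1/2$ for $N\le(n/4)\log_2(\rho/r)$. ∎

Padding also preserves the global reach of IHR.

**COROLLARY 3.8.** *Let $f$ be $C^2$ with $L$-Lipschitz gradient on $S$. Suppose that every global minimizer is interior to $S$ and has Hessian at least $\mu I$, with $\mu>0$. For every $b>0$ and every interior starting point, padded IHR satisfies*

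$$\limsup_{\varepsilon\to0}\frac{E N^+(\varepsilon)}{\log(1/\varepsilon)}\le C\,n\frac L\mu.$$

*Proof.* There are finitely many global minimizers. Taylor expansion at each of them shows that (A) and (B) hold for some small $\Delta$. The Hit-and-Run candidate has a density on the feasible region that is bounded below, uniformly in the current point [10]. Hence $T=N^+(\Delta)$ has finite mean. By Lemma 3.5(a),

$$E\log(1/\sigma_T)\le\log(1/\sigma_0)+ET<\infty.$$

Now apply Theorem 3.6 from time $T$. ∎

One slack variable would not have been enough.

**PROPOSITION 3.9.** *Run IHR with any fixed positive definite $H$ and any objective, on $S$ or on $S\times[0,b]$, from an interior point. Let $x_*\ne X_0$ be interior to $S$. Then the expected time until $\|X_j-x_*\|\le r$ is $\Omega(1/r)$ as $r\to0$.*

*Proof.* Let $S$ contain the ball of radius $2p$ about $x_*$, and let $r\le p$. Write the direction as $(d,u)$, with $u=0$ if there is no slack variable.

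Suppose the chord contains a point whose $x$-part is within $r$ of $x_*$. From that point the slack variable has room $b/2$ in one of the two directions. So the projection of the chord onto $\mathbf R^n$ has length at least $\min\{p,\,b\|d\|/(2|u|)\}$. Each candidate therefore succeeds with conditional probability at most

$$2r\left(\frac1p+\frac2b\,E\frac{|u|}{\|d\|}\right).$$

The expectation is finite by Hölder's inequality, since $E\|d\|^{-3/2}<\infty$ for a nondegenerate Gaussian vector in dimension $n\ge2$. ∎

## 4. Discussion

On the test program, the gap between IHR and pure adaptive search comes from the length of the chords. Learning directions from acceptances and rejections leaves the order $n^{3/2}q/r$ in place, whereas two slack variables close the gap with no learning at all.

The restriction to acceptances and rejections cannot be dropped from Theorems 3.2 and 3.3(a). By (1), a method that reads the values of $f$ can compute $\theta$ after $n$ coordinate steps. Aiming at $\theta$ then succeeds after at most $q/r$ further steps on average.

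Padding requires an upper bound $L$ on the curvature, and it gives up the invariance of IHR under increasing transformations of $f$. Corollary 3.8 describes only the final rate. It gives no polynomial bound on the time needed to find the basin of a global minimizer.

The exact optimal error constant, between $0.3889$ and $0.4083$ in the limit considered, remains open.

## Appendix

### A. PROOFS FOR SECTION 3

**Proof of Theorem 3.2.** Let $\psi(z)=P(|Z|<z)$ for a standard normal $Z$. Define

$$B=4\int_0^\infty(\psi(z)^{-1/2}-1)\,dz<\infty,\qquad c=\frac1{4e^{11/2}\max\{1,B\}}.$$

Put $N=\lfloor c\,n^{3/2}q/r\rfloor$ and $\tau=4e^{11/2}r/\sqrt n$. Then $\tau\le a$ and $BN\tau/q\le n$. Let

$$z_j=|\xi_j-\langle D_j,\theta\rangle|,\qquad M=\prod_{j<N}\psi(z_j/\tau)^{-1}.$$

By Lemma 3.1, the conditional density of $\xi_j$ given $\theta$ and the past is at most $2/q$. So the conditional mean of $\psi(z_j/\tau)^{-1/2}$ is at most $1+B\tau/q$. It follows that $EM^{1/2}\le e^n$, and hence

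$$P(M>e^{4n})\le e^{-n}. \tag{2}$$

Now fix the seed and the uniform numbers that place the candidates on their chords. The algorithm can be run for every $\theta\in\mathbf R^n$. Its first $N$ outcomes partition $\mathbf R^n$ into cells, and $X_N$ is constant on each cell. For $\theta\in Q$, equation (1) and induction on $j$ show that the cell of $\theta$, intersected with $2Q$, contains $\theta+V$, where

$$V=\{y:\ |y_i|<a\ \ (i\le n),\quad|\langle D_j,y\rangle|<z_j\ \ (j<N)\}.$$

Šidák's inequality [9] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $\psi(1)>1/2$, the $N(0,\tau^2I)$ measure of $V$ is at least $2^{-n}/M$. Bounding the Gaussian density by its maximum gives

$$\operatorname{vol}V\ge(2\pi\tau^2)^{n/2}\,2^{-n}/M.$$

The cells are disjoint. So at most $4^ne^{4n}(2\pi\tau^2)^{-n/2}\operatorname{vol}Q$ of them contain a point $\theta\in Q$ with $M\le e^{4n}$. Within one cell, the points $\theta$ with $R_N\le r$ have volume at most $(2\pi er^2/n)^{n/2}$. Therefore

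$$P(R_N\le r,\ M\le e^{4n})\le\left(\frac{4e^{9/2}r}{\tau\sqrt n}\right)^n=e^{-n}.$$

Since $R_j$ is nonincreasing, adding (2) proves the theorem. ∎

**Proof of Theorem 3.3(a).** We compare the entropy removed by a cut with the variance it removes. Let $\mathcal F_j$ be generated by the seed and the observations in the first $j$ iterations. By Lemma 3.1, given $\mathcal F_j$ the point $\theta$ is uniform on a convex polytope $P_j\subset Q$. Put

$$h_j=E\log\operatorname{vol}P_j,\qquad v_j=E\big\|\theta-E[\theta\mid\mathcal F_j]\big\|^2\le ER_j^2.$$

Condition on $\mathcal F_j$. Let $T=\langle D_j,\theta\rangle$ have distribution function $G$ and mean $\bar T$, and let $k(z)=E[(\bar T-T)\mathbf 1_{T\le z}]$. Write $\mathrm{Ent}(p)=-p\log p-(1-p)\log(1-p)$.

A cut at $\xi_j=z$ lowers the log volume by $\mathrm{Ent}(G(z))$ on average. It moves the conditional mean of $T$ by $-k/G$ with probability $G$, and by $k/(1-G)$ otherwise. By orthogonality of martingale increments, it lowers the total variance by at least $k^2/(G(1-G))$ on average.

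The threshold has density $1/\ell_j$ on the whole support of $T$. So the two expected decreases are $\alpha/\ell_j$ and at least $\beta/\ell_j$, where

$$\alpha=\int\mathrm{Ent}(G(z))\,dz,\qquad\beta=\int\frac{k(z)^2}{G(z)(1-G(z))}\,dz, \tag{3}$$

with both integrals taken over the support of $T$. A marginal of the uniform law on a convex body has a continuous positive density in the interior of its support. Thus Lemma B.1 below gives $\alpha^3\le K\beta$, with $K=\frac92\arcsin^2(2/\sqrt7)$. Using $\ell_j\ge q_0$ and Jensen's inequality,

$$(h_j-h_{j+1})^3\le Kq_0^{-2}(v_j-v_{j+1}). \tag{4}$$

Suppose $v_j\le A^2/j^2$ for all large $j$. The Gaussian law maximizes entropy for a given variance, so $h_N\le\frac n2\log(2\pi ev_N/n)$. Hence, as $N\to\infty$,

$$h_1-h_N\ge n\log N-O(1).$$

Summation by parts gives

$$\sum_{j=1}^{N-1}j^2(v_j-v_{j+1})\le\sum_{j=1}^{N-1}(2j-1)v_j\le2A^2\log N+O(1).$$

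By (4) and Hölder's inequality,

$$h_1-h_N\le(Kq_0^{-2})^{1/3}\big(2A^2\log N+O(1)\big)^{1/3}\Big(\sum_{j=1}^{N-1}\frac1j\Big)^{2/3}.$$

Dividing by $\log N$ and letting $N\to\infty$ yields $n^3\le2KA^2/q_0^2$. This holds for every $A>\Lambda qn^{3/2}$, which proves (a). ∎

**Proof of Theorem 3.3(b).** By Lemma 3.1, a probe cuts an edge of length $z$ with probability exactly $z/q$, at a uniform position, whatever the value of $X_j$. Given the history of the box, $\theta$ is uniform in it. The fraction of the edge retained by a cut therefore has density $2y$ on $(0,1)$, independently of earlier cuts.

We may thus generate the edge lengths independently for each coordinate. They consist of $2a$, followed in decreasing order by the points of a Poisson process of intensity $2\,dz/z$ on $(0,2a)$. A length $z$ lasts for a geometric number of probes of that edge, with mean $q/z$.

Let $T(h)$ be the number of probes until all edges are at most $h$. Because a longest edge is always probed, $T(h)$ is the sum of the geometric variables belonging to lengths above $h$.

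Put $\nu=n^{-1/3}$ and $t=\nu h/q$. A geometric variable with mean $q/z$, where $z>h$, has moment generating function at most $(1-\nu h/z)^{-1}$ at $t$. For $h<2a$, the exponential formula for Poisson processes gives

$$\log Ee^{tT(h)}\le\frac{n\nu}{1-\nu}\left(\frac h{2a}+\int_h^{2a}\frac{2h}{z^2}\,dz\right)\le\frac{2n\nu}{1-\nu}.$$

The final bound also holds for $h\ge2a$, when $T(h)=0$.

Let $Z_k$ be the longest edge after $k$ probes, and set

$$h_k=\frac{2nq(1+\nu)}{(1-\nu)k}.$$

For $y\ge1$, Markov's inequality gives

$$P(Z_k>yh_k)=P(T(yh_k)>k)\le\exp(-2n^{1/3}y).$$

Hence $E[Z_k^2;\,Z_k>h_k]\le o(1)h_k^2$.

Take $k$ large enough that $h_k<2a$. On the event $Z_k\le h_k$, each edge is at most the first length in its sequence that does not exceed $h_k$. That length has density $2z/h_k^2$ on $(0,h_k)$ and second moment $h_k^2/2$. A uniform variable on an interval of length $z$ has variance $z^2/12$. So the center $\hat\theta_k$ of the box satisfies

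$$E\|\hat\theta_k-\theta\|^2\le(1+o(1))\frac{nh_k^2}{24}=(1+o(1))\frac{n^3q^2}{6k^2}. \tag{5}$$

It remains to transfer (5) to the iterate. At an aiming step $j$, let $V_j$ be the fraction of the chord lying closer to the center of the box than the candidate does. The candidate is within $2qV_j$ of the center. Given $\theta$ and the past, $V_j$ is uniform on $(0,1)$. The transition law of the box depends only on the box and $\theta$. So the $V_j$ are independent of each other, and jointly independent of $\theta$ and the box process.

Between iterations $(1-\nu)N$ and $N$ there are $J=\nu N/m+O(1)$ aiming steps. Each is preceded by at least $(1-\nu)(1-1/m)N-O(1)$ probes. Select the one with the least $V_j$. This minimum has second moment at most $2/J^2$, and by independence (5) applies at the selected step. Since $X_N$ is at least as good as every earlier candidate,

$$\limsup_{N\to\infty}N(ER_N^2)^{1/2}\le\frac{2\sqrt2\,qm}{\nu}+(1+o(1))\frac{qn^{3/2}}{\sqrt6}.$$

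The first term is $O(qn^{2/3})$, which proves (b). ∎

**Proof of Theorem 3.3(c).** Let $\chi$ be the absolute cosine of the angle between $D_j$ and $\theta-X_j$. The improving segment lies in $S$ and has length $2R_j\chi$, so it is hit with probability $R_j\chi/\ell_j$. In that case

$$R_{j+1}^2=R_j^2\big(1-\chi^2(1-U^2)\big),$$

with $U$ uniform on $(0,1)$. Put $m_j=ER_j^2$. Integrating over $U$, and using Jensen's inequality for the first estimate, we obtain

$$m_{j+1}\le m_j-\frac{2E\chi^3}{3q}m_j^{3/2},\qquad E\frac1{R_{j+1}}-E\frac1{R_j}\le\frac{E[\operatorname{artanh}\chi-\chi]}{q_0}.$$

Convexity of $x^{-1/2}$ now gives

$$\frac{N\,E\chi^3}{3q}\le m_N^{-1/2}\le E\frac1{R_0}+\frac{N\,E[\operatorname{artanh}\chi-\chi]}{q_0}.$$

Here $E(1/R_0)<\infty$ because $n\ge2$. The density of $\chi$ is proportional to $(1-\chi^2)^{(n-3)/2}$, so $E\chi^3\sim\sqrt{8/\pi}\,n^{-3/2}$. Finally,

$$0\le\operatorname{artanh}\chi-\chi-\chi^3/3\le\chi^5/(1-\chi^2),$$

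and the last expression has mean $O(n^{-5/2})$ as $n\to\infty$. This proves (c). ∎

**Proof of Lemma 3.4.** Let the slope be $-\kappa$. Then $\kappa$ is the absolute value of a standard Cauchy variable, so $\log\kappa$ is symmetric with finite variance. The line has intercepts $A=w_1+w_2/\kappa$ and $\kappa A$. With $U$ uniform on $(0,1)$ and independent of $\kappa$,

$$\zeta^\circ=\log\frac{w_1+w_2/\kappa}{w_1+w_2}+\log\big(U+(1-U)\kappa\big).$$

Each term is at most $|\log\kappa|$ in absolute value, which bounds the second moment.

By concavity, the first term is at least $-(w_2/\sigma)\log\kappa$, which has mean zero. The second term almost surely exceeds $(1-U)\log\kappa$, which also has mean zero. Its mean $\gamma$ is therefore positive, and it does not depend on $w$. ∎

**Proof of Lemma 3.5.** Write the candidate as $(x+td,\,w+tu)$, where $d\sim N(0,I_n)$ and $u\sim N(0,I_2)$ are independent. The position of $t$ in its feasible interval is given by an independent uniform variable $U$. Let $\sigma'$ be the candidate's value of $\sigma$, and put $\zeta=\log(\sigma'/\sigma)$. The change in $\log\sigma$ is $I=\zeta\,\mathbf 1_{\rm accept}$.

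*(a)* Given the direction, $\sigma'$ is uniform on a subinterval of $[0,\infty)$ containing $\sigma$. So $P(\sigma'\le y\sigma)\le y$ for $0<y<1$, and

$$E\zeta^-\le1,\qquad E(\zeta^-)^2\le2. \tag{6}$$

This proves (a).

For (b) and (c), note that $\lambda\|w\|^2\le\Delta$. Also, by (A), a step of length $\delta$ along $-\nabla f(x)$ stays in $S$, so $y_*\le f(x)-g\delta+L\delta^2/2$. Thus

$$\|w\|\le\delta/\sqrt n,\qquad g\le3L\delta/2. \tag{7}$$

Write $\langle\nabla f(x),d\rangle=gZ$, where $Z$ is a standard normal component of $d$. For feasible $t$, the change in $F$ equals

$$tgZ+2\lambda t\langle w,u\rangle+\lambda t^2\|u\|^2+\mathcal R,\qquad|\mathcal R|\le Lt^2\|d\|^2/2. \tag{8}$$

*(b)* By symmetry assume $w_1\ge w_2$. Consider the event

$$u_1\in[-2,-1],\qquad u_2\in[\tfrac14,\tfrac12],\qquad Z\le-1,\qquad\|d\|^2\le10n.$$

The last two conditions hold together with probability at least $0.15-0.1$. So the event has probability bounded below by an absolute constant.

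On this event all feasible steps lie in $[-4w_1,w_1]$. By (7) and (A), every $t\in[w_1/40,w_1/20]$ is feasible. Such a step is therefore drawn with probability at least $1/200$. Since $\langle w,u\rangle\le-w_1/2$, the quantity (8) is then at most

$$-t(g+\lambda w_1)+10\lambda t^2\le-\frac{w_1(g+\lambda w_1)}{80}\le-\frac{\sigma(g+\lambda\sigma)}{320}.$$

*(c)* Let $\eta=k^{-4}$, where $k\ge2$ is an absolute constant to be chosen. By (7), $\sigma\le3\delta/(2k^4n)$. The event

$$\mathcal G=\{k^{-1}\le|u_1|,|u_2|\le k,\quad\|d\|^2\le kn,\quad|Z|>6/k\}$$

has probability $1-O(1/k)$, uniformly in $n$. On $\mathcal G$, any step with $|t|\le k^2\sigma$ has $\|td\|\le\delta$ and leaves both slack coordinates below $b$. In this range of $t$, only the constraints $w\ge0$ can bind.

Suppose that $\mathcal G$ holds and $u_1u_2>0$. The feasible interval extends at least $k^2\sigma$ in the direction that increases $\sigma$, and at most $k\sigma$ in the other. So $\zeta<0$ with conditional probability at most $1/k$.

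Whenever $u_1u_2<0$, let $t^\circ$ be the step that $U$ selects on the chord of the whole quadrant, and let $\zeta^\circ$ be the corresponding change in $\log\sigma$. On $\mathcal G$ this chord lies in $|t|\le k\sigma$, so $t=t^\circ$. Moreover, (8) differs from $tgZ$ by at most

$$|t|\lambda\sigma\big(2\sqrt2\,k+2k^3+k^2/2\big)\le6k^3\lambda\sigma|t|\le6g|t|/k.$$

So, on $\mathcal G$, the candidate is accepted exactly when $t^\circ Z<0$.

Define $Y=\zeta^\circ$ if $u_1u_2<0$ and $t^\circ Z<0$, and $Y=0$ otherwise. The variable $Z$ is symmetric and independent of $(u,U)$. Lemma 3.4 therefore gives $EY\ge\gamma/4$ and $EY^2\le C$.

We have shown that $I\ge Y$ outside an event of probability $O(1/k)$. We always have $I-Y\ge-\zeta^--|Y|$. By (6) and the Cauchy–Schwarz inequality,

$$EI\ge\gamma/4-O(k^{-1/2}),$$

with an absolute implied constant. A sufficiently large $k$ gives (c). ∎

**Proof of Theorem 3.6.** As in the drift analysis of evolution strategies [1], we balance progress in the objective against correction of the step size. Let $T=N^+(\varepsilon)$. Call an iteration $j<T$ *short* if $\lambda\sigma_j\le\eta\|\nabla f(X_j)\|$, and *long* otherwise.

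Condition (B) and $\lambda\ge\mu$ give

$$(g+\lambda\sigma)^2\ge g^2+\lambda^2\|w\|^2\ge\mu(F-y_*).$$

In a long iteration $\lambda\sigma\ge(\eta/2)(g+\lambda\sigma)$. By Lemma 3.5(b), such an iteration has conditional probability at least $c_1$ of multiplying $F-y_*$ by at most $1-\eta\mu/(640nL)$. Among the iterations $j<T$, this can happen at most

$$J=1+\frac{640nL}{\eta\mu}\log\frac\Delta\varepsilon$$

times. So the expected number of long iterations is at most $J/c_1$.

By (7), $\sigma_j\le2\delta/\sqrt n$ throughout. Summing the estimates of Lemma 3.5(a) and (c) up to time $\min\{T,N\}$ gives

$$\frac\gamma8\,E\,\#\{\text{short iterations before }\min\{T,N\}\}-\frac J{c_1}\le\log\frac{2\delta}{\sqrt n\,\sigma_0}.$$

Let $N\to\infty$ and add the expected numbers of short and long iterations. ∎

### B. AN ENTROPY–VARIANCE INEQUALITY

**LEMMA B.1.** *Let $T$ be supported on a compact interval, with a density that is continuous and positive in its interior. Then the integrals (3) satisfy*

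$$\alpha^3\le\tfrac92\arcsin^2(2/\sqrt7)\;\beta.$$

*Proof.* For $p\in(0,1)$ put $s=p(1-p)$ and

$$y(p)=k(G^{-1}(p))=\int_0^p\big(\bar T-G^{-1}(t)\big)\,dt.$$

Then $y\ge0$, $y'$ is bounded, and $y(0)=y(1)=0$. Thus $y=O(s)$, which makes all boundary terms below vanish.

Substitute $z=G^{-1}(p)$, so that $dz=-y''\,dp$. Since $\mathrm{Ent}''=-1/s$, integration by parts gives

$$\alpha=\int_0^1\frac ys\,dp,\qquad\beta=\int_0^1\left(\frac{2y\,y'^2}s-\frac{s'y^2y'}{s^2}\right)dp.$$

We complete a square, as in the usual proof of Hardy's inequality. From $\big(y'-\tfrac56ys'/s\big)^2\ge0$ we get

$$\beta\ge\int_0^1\left(\frac73\,\frac{s'y^2y'}{s^2}-\frac{25}{18}\,\frac{s'^2y^3}{s^3}\right)dp.$$

Now $s'^2=1-4s$ and $(s'/s^2)'=(6s-2)/s^3$. Integrating the first term by parts gives

$$\beta\ge\int_0^1\Big(\frac ys\Big)^3\Big(\frac16+\frac{8s}9\Big)\,dp.$$

By Hölder's inequality,

$$\alpha^3\le\beta\left(\int_0^1\Big(\frac16+\frac{8s}9\Big)^{-1/2}dp\right)^2.$$

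With $p=(1+t)/2$, the last integral becomes

$$\int_0^1\frac{\sqrt{18}\,dt}{\sqrt{7-4t^2}}=\frac3{\sqrt2}\arcsin\frac2{\sqrt7}.\qquad∎$$
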